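\documentclass[aps,pre,amsmath,amssymb]{revtex4}
\begin{document}

\title{$L^p$ mixing on random networks with all degrees at least three:\\ When does only the minimum degree matter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the $L^p$ mixing time, $1<p\le\infty$, of the two standard continuous-time random walks on the configuration model with minimum degree $q_m\ge3$. We assume that the degree distribution converges, that a positive fraction of the vertices have degree $q_m$, and that some moment of order greater than one stays bounded. Scale-free networks with any exponent $\gamma>2$ are included. From the worst starting vertex, and from a typical one, the time is $[1-1/p+o(1)]\ln N/\theta_p$, where the rate $\theta_p$ is determined by the limiting tree. Unless that tree is regular, there is a threshold $p_c$ strictly between $1$ and $2$. For $p\ge p_c$ the rate equals the spectral edge of the $q_m$-regular Bethe lattice, and the rest of the degree distribution drops out. For $p<p_c$ the rate is smaller, and at $p_c$ it has a corner. On regular graphs the change occurs at $p=2$, without a corner. For a pure power law, $p_c\to1$ as $\gamma\downarrow2$.
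\end{abstract}
\maketitle

\section{Introduction}

How much of the degree distribution does a random walk on a network feel? Samukhin, Dorogovtsev, and Mendes \cite{sdm} found that in an infinite uncorrelated network the lower edge $\lambda_c$ of the Laplacian spectrum depends on the minimum degree $q_m$ alone. So does the exponential decay rate of the return probability. They left open the relaxation of a finite network to equilibrium. In the $L^1$ distance, for the simple random walk and under bounds on the largest degree, this relaxation was later shown to take time $\ln N/\mathbf h$ \cite{blps,blp}. The entropy rate $\mathbf h$ involves the whole degree distribution.

The return probability is a squared $L^2$ norm of the propagator, so these two results concern members of one family of norms. We ask at which point between $L^1$ and $L^2$ the degree distribution is forgotten.

For $p>1$, random walks on expanders have an abrupt $L^p$ transition, or cutoff, but the general theorem \cite{cs} does not locate it. Lubetzky and Peres \cite{lp} located it for the discrete-time walk on regular Ramanujan graphs. Their formula changes at $p=2$ and is continuously differentiable there. The corresponding growth rates of R\'enyi entropies on infinite groups were studied in Ref.~\cite{gpt}. We know of no such result for irregular random graphs.

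Here we locate the cutoff for every $p>1$ in the configuration model with $q_m\ge3$, under assumptions (A1) and (A2) of Sec.~\ref{form}. The results are collected in Table~\ref{tab}. The main case is $1<p<2$. For every irregular limiting degree distribution, the minimum degree takes over at a point $p_c$ \emph{strictly below} $2$. For $p_c\le p<2$, a regular and an irregular network with the same $q_m$ thus have the same edge $\lambda_c$ but different mixing times.

\begin{table}[h]
\caption{Results for $q_m\ge3$ and $1<p\le\infty$ under (A1) and (A2), for the walk with unit rate along each edge. Here $\Pi$ is the limiting degree distribution, $k=q_m-1$, and $\Lambda$ is defined in Eq.~(\ref{Lam}). The mixing time is asymptotic to $(1-1/p)\ln N/\theta_p$.}
\label{tab}
\begin{tabular}{l|c|c}\hline
 & Regular limit, $\Pi(q_m)=1$ & Irregular limit, $0<\Pi(q_m)<1$\\ \hline
Threshold & $p_c=2$ & $1<p_c<2$\\
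$\theta_p$ for $p\ge p_c$ & $\lambda_c=q_m-2\sqrt k$ & $\lambda_c=q_m-2\sqrt k$\\
$\theta_p$ for $p<p_c$ & $q_m-k^{1/p}-k^{1-1/p}$ & root of $\Lambda(p,\theta_p)=0$\\
$\lambda_c-\theta_p$ as $p\uparrow p_c$ & of order $(p_c-p)^2$ & at least $\mathrm{const}\,(p_c-p)$\\ \hline
\end{tabular}
\end{table}

Why should the threshold lie below $2$? Informally, two groups of trajectories compete in the $L^p$ norm. Some linger in a large $q_m$-regular subgraph and contribute about $e^{-\lambda_ct}$, as in Ref.~\cite{sdm} (see also Ref.~\cite{dgpz}). Others travel far and spread over many vertices. They contribute about $e^{-\lambda t}$, where $\lambda$ is the point at which the $p$th power of the Green function $G_\lambda$ ceases to be summable. On the regular lattice, $G_{\lambda_c}$ just fails to be square summable. On an irregular lattice the spectral edge is produced by rare regions, and $G_{\lambda_c}$ is square summable with room to spare. So the lingering trajectories already win for some $p<2$.

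The main difficulty is to carry this picture to times of order $\ln N$, when the walk meets cycles and hubs. As in the spectral profile method \cite{gmt}, we reduce the problem to walks confined to small sets. We cover such a set by oriented subgraphs that are nearly forests; orientations were used to bound $\ell^2$ norms by Hayes \cite{hayes}. We then split each path into an ascent and a descent, an idea taken from the inequalities of Haagerup and of Kunze and Stein on trees \cite{haag,ks}.

Section~\ref{form} states the two theorems. Section~\ref{main} contains the equations on the tree, and Sec.~\ref{thr} finds the threshold. Section~\ref{small} treats walks confined to small subgraphs, and Sec.~\ref{mix} derives the mixing time. Section~\ref{concl} discusses the scope of the results. Technical estimates are proved in the Appendices.

\section{Formulation of the problem}
\label{form}

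Vertices $x=1,\dots,N$ carry $q_x$ half-edges, and the $M=\sum_xq_x$ half-edges are paired uniformly at random. Loops and multiple edges are kept. We make two assumptions throughout.
\begin{itemize}
\item[(A1)] All $q_x\ge q_m$, where $q_m\ge3$ is fixed. The empirical degree distribution converges to a distribution $\Pi$ with $\Pi(q_m)>0$.
\item[(A2)] $\sum_xq_x^{1+\kappa}=O(N)$ for some $\kappa>0$.
\end{itemize}
We put $k=q_m-1$ and $\mathrm{vol}(S)=\sum_{x\in S}q_x$. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $N\to\infty$.

Let $\bar q$ be the mean of $\Pi$ and let $\Pi_1(b)=(b+1)\Pi(b+1)/\bar q$. In the \emph{random Bethe lattice}, the root $o$ has degree distribution $\Pi$, and every other vertex independently has $b$ children with probability $\Pi_1(b)$. Brackets $\langle\cdot\rangle$ denote averages over random trees. We use the local convergence theorem \cite{hof}: the average over $x$ of a bounded function of the ball of fixed radius around $x$ converges in probability to its mean on this lattice.

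The walker at $x$ jumps along each half-edge at rate $1/\nu_x$, where $\nu_x=\nu(q_x)$. We treat two choices at once. The choice $\nu(q)=1$ corresponds to the Laplacian $L$ of Ref.~\cite{sdm}, the degree matrix minus the adjacency matrix. The choice $\nu(q)=q$ gives the simple random walk in continuous time. The spectral edge of the $q_m$-regular tree is \cite{kesten}
\begin{equation}
\lambda_c=(q_m-2\sqrt k)/\nu(q_m).
\end{equation}

Let $P_t(x,y)$ be the propagator. The kernel $h_t(x,y)=P_t(x,y)/\nu_y$ is symmetric. For functions of a vertex put $\|f\|_p^p=\sum_y\nu_y|f(y)|^p$, and let $\mathcal N=\sum_y\nu_y$, which is of order $N$. The usual $L^p$ distance from equilibrium is
\begin{equation}
d_p(x,t)=\mathcal N^{1-1/p}\,\|h_t(x,\cdot)-1/\mathcal N\|_p .
\end{equation}
Fix any $\epsilon>0$, and let $t_p(x)$ be the first time at which $d_p(x,t)\le\epsilon$. Symmetric Markov semigroups, with or without killing, contract these norms. Hence $d_p(x,t)$ and $\|h_t(x,\cdot)\|_p$ do not increase with $t$.

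On an infinite tree, $h_t$ means the increasing limit of the kernels killed outside finite sets, and $G_\lambda(x,y)=\int_0^\infty e^{\lambda t}h_t(x,y)\,dt$. Define
\begin{equation}
\theta_p=\sup\Big\{\lambda\in[0,\lambda_c]:\ \Big\langle\sum_yG_\lambda(o,y)^p\Big\rangle<\infty\Big\},\qquad\theta_\infty=\lambda_c.
\label{theta}
\end{equation}

\medskip\noindent\textbf{Theorem 1.} \emph{Assume (A1) and (A2), and let $1<p\le\infty$. Then $\theta_p>0$. Put
\begin{equation}
t_p^*=\Big(1-\frac1p\Big)\frac{\ln N}{\theta_p}.
\end{equation}
For every $\delta>0$, w.h.p., $t_p(x)\le(1+\delta)t_p^*$ for all $x$, and $t_p(x)\ge(1-\delta)t_p^*$ for all but $\delta N$ vertices $x$.}

\medskip\noindent\textbf{Theorem 2.} \emph{Let $\Pi$ have finite mean and minimum degree $q_m\ge3$, with $0<\Pi(q_m)<1$. There is a number $p_c\in(1,2)$ with the following properties.}
\begin{itemize}
\item[(i)] \emph{$\theta_p=\lambda_c$ for $p\ge p_c$, and $\theta_p$ is continuous and strictly increasing on $(1,p_c]$.}
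\item[(ii)] \emph{For some $c>0$ and all $1<p<p_c$, we have $\lambda_c-\theta_p\ge c\,(p_c-p)$.}
\item[(iii)] \emph{At fixed $q_m$, we have $p_c\to2$ if $\Pi_1(k)\to1$, and $p_c\to1$ if $\Pi_1(b)\to0$ for every $b$. For $\Pi(q)\propto q^{-\gamma}$, $q\ge q_m$, these are the limits $\gamma\to\infty$ and $\gamma\downarrow2$.}
\end{itemize}

\section{Main equations}
\label{main}

Consider any locally finite tree with all degrees at least $q_m$. Let $0\le\lambda\le\lambda_c$ and write $G=G_\lambda$. A directed edge $e$ goes from $e^-$ to $e^+$ and has reverse $\bar e$. The symbols $q_e,\nu_e$ refer to the vertex $e^+$. We write $e\to f$ if $f^-=e^+$ and $f\ne\bar e$. The \emph{branch} $T_e$ is the component of $e^+$ after the edge is deleted. Let $G^e$ be the Green function of the walk killed on leaving $T_e$, and put $g_e=G^e(e^+,e^+)$ and $\sigma_e=k^{-1/2}-g_e$.

Gaussian elimination of $L-\lambda\nu$ gives the cavity recursion
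\begin{equation}
\frac1{g_e}=q_e-\lambda\nu_e-\sum_{f:e\to f}g_f=\sqrt k+\beta_e+\sum_{f:e\to f}\sigma_f ,
\label{rec}
\end{equation}
where $\beta_e=q_e-\lambda\nu_e-(q_e-1)/\sqrt k-\sqrt k$. This quantity is affine in $q_e$, and for both choices of $\nu$,
\begin{equation}
\beta_e\ge\lambda_c-\lambda+\frac{k-1}{(k+1)\sqrt k}\,(q_e-q_m).
\label{beta}
\end{equation}
On a finite subtree we start from $g=0$ on the outgoing edges, and induction gives $\sigma_e\ge0$. All pivots are therefore positive, the last being at least $\sqrt k-1/\sqrt k$. So $L-\lambda\nu$ is positive definite on finite subtrees, and Eq.~(\ref{rec}) passes to the monotone limit. With a constant $C_0\ge1$ depending only on $q_m$, we obtain
\begin{equation}
1/q_e\le g_e\le\min\{k^{-1/2},\,C_0/q_e\}.
\label{gb}
\end{equation}
The same elimination gives, for any $e$ with $e^+=x$,
\begin{equation}
G(x,x)=\frac{g_e}{1-g_eg_{\bar e}}\in\Big[\frac1{q_x},\frac{2C_0}{q_x}\Big],\qquad G(x,y)=G(x,x)\prod_fg_f,
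\label{green}
\end{equation}
where the product runs over the edges leading from $x$ to $y$.

A \emph{path of $n$ steps} is a sequence $\Gamma=(e_0\to\dots\to e_n)$, and we write $|\Gamma|=n$. It passes through the vertices $v_i=e_{i-1}^+$, $1\le i\le n$. Its weight is
\[
w(\Gamma)=g_{e_0}\cdots g_{e_{n-1}},
\]
which equals $G^{e_0}(v_1,v_n)$ for $n\ge1$. By Eq.~(\ref{green}), $w(\Gamma)\le G(v_1,v_n)\le2w(\Gamma)$. Since $G$ is symmetric, the reversed path $\bar\Gamma$ satisfies
\begin{equation}
\tfrac12w(\Gamma)\le w(\bar\Gamma)\le2w(\Gamma).
\label{rev}
\end{equation}

Now let $T_{e_0}$ be a random branch with offspring distribution $\Pi_1$, and attach a fixed regular branch behind $e_0$. For $p\ge1$ put
\[
a_n(p,\lambda)=\Big\langle\sum_{|\Gamma|=n}w(\Gamma)^p\Big\rangle ,
\]
summing over paths that start with $e_0$. The sum inside the brackets is at most $C_0^n$. The weight $w(\bar\Gamma)$ does not depend on $T_{e_n}$. So Eq.~(\ref{rev}) gives, for every nonnegative function $\phi$ of a branch,
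\begin{equation}
4^{-p}a_n\langle\phi\rangle\le\Big\langle\sum_{|\Gamma|=n}w(\Gamma)^p\phi(T_{e_n})\Big\rangle\le4^pa_n\langle\phi\rangle.
\label{fac}
\end{equation}
In particular $4^{-p}\le a_{n+l}/(a_na_l)\le4^p$. By Fekete's lemma,
\begin{equation}
\Lambda(p,\lambda)=\lim_{n\to\infty}\frac{\ln a_n}{n}\ \ \text{exists, and}\ \ 4^{-p}\le a_ne^{-n\Lambda}\le4^p.
\label{Lam}
\end{equation}
Equations (\ref{green}) and (\ref{fac}), with $\phi=g^p$, show that the average in Eq.~(\ref{theta}) is finite exactly when $\sum_na_n<\infty$. By Eq.~(\ref{Lam}), this happens exactly when $\Lambda(p,\lambda)<0$.

Each $a_n$ is continuous on $[1,\infty)\times[0,\lambda_c]$ by dominated convergence, and hence so is $\Lambda$. Each weight is a Laplace transform of a positive function, so $\Lambda$ is convex and nondecreasing in $\lambda$. The bound $g\le k^{-1/2}$ gives
\begin{equation}
\Lambda(p+s,\lambda)\le\Lambda(p,\lambda)-\tfrac s2\ln k,\qquad s\ge0.
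\label{slope}
\end{equation}

For $\nu=1$, the function $\Lambda$ can be computed from the integral equations of Ref.~\cite{sdm}. Put $\tau_e=1-g_e$, $\mathcal T(x)=\langle e^{-x\tau}\rangle$, and $\varphi_1(z)=\sum_b\Pi_1(b)z^b$. The functions $U_n(x)=\langle e^{-x\tau_{e_0}}\sum_{|\Gamma|=n}w(\Gamma)^p\rangle$ satisfy $U_0=\mathcal T$, $U_n(0)=a_n$, and
\begin{equation}
U_n(x)=e^{-x}\int_0^\infty dy\,\Big(\frac yx\Big)^{\frac{p-1}2}I_{p-1}(2\sqrt{xy})\,e^{-(1-\lambda)y}\varphi_1'[\mathcal T(y)]\,U_{n-1}(y).
\label{bes}
\end{equation}
To see this, insert Eq.~(\ref{rec}) into the identity $g^pe^{xg}=\int_0^\infty(y/x)^{(p-1)/2}I_{p-1}(2\sqrt{xy})e^{-y/g}dy$ and average. At $p=1$ the kernel is the one derived in Ref.~\cite{sdm} for the propagator. The proofs below do not use Eq.~(\ref{bes}).

\section{Position of the threshold}
\label{thr}

The recursion yields two sum rules, which bound $\Lambda(1,\lambda)$ from both sides.

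The first is $\tau_e=g_e(\sum_{f:e\to f}\tau_f-\lambda\nu_e)$, where $\tau_e=1-g_e\in[1-k^{-1/2},1]$. The numbers $u_n=\langle\sum_{|\Gamma|=n}w(\Gamma)\tau_{e_n}\rangle$ are comparable to $a_n(1,\lambda)$, and
\[
u_{n+1}=u_n+\lambda\Big\langle\sum_{|\Gamma|=n}w(\Gamma)\,g_{e_n}\nu_{e_n}\Big\rangle .
\]
By Eq.~(\ref{fac}), the last average is at least $\langle g\rangle u_n/4$. Therefore
\begin{equation}
\Lambda(1,0)=0,\qquad\Lambda(1,\lambda)>0\ \text{ for }\lambda>0.
\label{sum1}
\end{equation}

The second is $\sigma_e=k^{-1/2}g_e(\beta_e+\sum_{f:e\to f}\sigma_f)$. All its terms are nonnegative, so iteration gives
\[
k^{-1/2}\ge\sigma_{e_0}\ge\sum_{n\ge0}k^{-(n+1)/2}\sum_{|\Gamma|=n}w(\Gamma)\,g_{e_n}\beta_{e_n}.
\]
Suppose $\lambda<\lambda_c$ or $\Pi(q_m)<1$. Then $\langle g\beta\rangle>0$ by Eq.~(\ref{beta}), and Eq.~(\ref{fac}) gives $\sum_nk^{-n/2}a_n(1,\lambda)<\infty$. By Eqs.~(\ref{Lam}) and (\ref{slope}),
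\begin{equation}
\Lambda(1,\lambda)<\tfrac12\ln k,\qquad\Lambda(2,\lambda)<0 .
\label{sum2}
\end{equation}

For every $\Pi$, Eqs.~(\ref{slope}) and (\ref{sum1}) give $\Lambda(p,0)<0$ when $p>1$, and so $\theta_p>0$. Equations (\ref{slope}) and (\ref{sum2}) give $\theta_p=\lambda_c$ for $p\ge2$. On the regular lattice $\Lambda=\ln(kg^p)$, and hence $\nu(q_m)\theta_p=q_m-k^{1/p}-k^{1-1/p}$ for $1<p\le2$.

\emph{Proof of Theorem 2.} The function $p\mapsto\Lambda(p,\lambda_c)$ is continuous and strictly decreasing. It is positive at $1$ and negative at $2$. Let $p_c$ be its zero. For $p\ge p_c$, convexity and $\Lambda(p,0)<0$ make $\Lambda(p,\cdot)$ negative on $[0,\lambda_c)$. For $1<p\le p_c$, the same two facts show that $\theta_p$ is the only zero of $\Lambda(p,\cdot)$. Continuity of $\Lambda$ and Eq.~(\ref{slope}) now give (i).

Appendix~\ref{lip} shows that $\Lambda(p,\lambda_c)-\Lambda(p,\lambda)\le C(\lambda_c-\lambda)$ for $1\le p\le2$. For $p<p_c$ this gives
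\[
\tfrac12(p_c-p)\ln k\le\Lambda(p,\lambda_c)\le C(\lambda_c-\theta_p),
\]
which is (ii).

For (iii), fix $p\in(1,2)$. Equation (\ref{gb}) gives $e^{\Lambda}\le C_0^p\sum_b\Pi_1(b)b^{1-p}$. This tends to $0$ if every $\Pi_1(b)\to0$, so eventually $p_c<p$.

For the other limit, note that on the regular branch $a_n(p,\lambda_c)=k^{n(1-p/2)}>4^p$ for some $n$. The strict inequality survives if the walk is killed beyond a large enough generation $r$. As $\Pi_1(k)\to1$, the first $r$ generations are regular with probability tending to $1$. So eventually $a_n(p,\lambda_c)>4^p$, which means $\Lambda(p,\lambda_c)>0$ and $p_c>p$. \hfill$\Box$

\section{Contribution of small subgraphs}
\label{small}

We return to the finite network. Fix $1<p\le2$, $0\le\lambda<\theta_p$, and $0<\eta<1$. Call a vertex set $S$ \emph{small} if $\mathrm{vol}(S)\le N^{1-\eta}$. Let $h^S_t$ be the kernel of the walk killed on leaving $S$.

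\medskip\noindent\textbf{Proposition.} \emph{W.h.p., uniformly over small sets $S$, vertices $x\in S$, and $t\ge1$,}
\begin{equation}
\|h_t^S(x,\cdot)\|_p\le N^{o(1)}e^{-\lambda t}.
\label{killed}
\end{equation}

Give each directed edge the value $g_e$ of its lifts to the universal covering tree. A loop gives two directed edges. Paths and their weights are defined as before. Put
\[
R=\lfloor(\ln N)^{1/5}\rfloor,\qquad Q=e^{R^2},\qquad c_v=\lceil q_v/Q\rceil .
\]
A \emph{hub} is a vertex of degree greater than $Q$. Let $W_j(e)$ be the sum of $w(\Gamma)^p$ over paths of $j$ steps that start with $e$ and pass through no hub. The following properties hold w.h.p.
\begin{itemize}
\item[(P1)] Every small set $S$ spans at most $(1+R^{-2})\sum_{v\in S}c_v$ edges (Appendix~\ref{count}).
\item[(P2)] For constants $C,c>0$, we have $W_j(e)\le Ce^{-cj}\ln N$ for all $e$ and $0\le j\le R$ (Appendix~\ref{paths}).
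\end{itemize}
The rest of the proof is deterministic.

For a subgraph $F$, let $B_F$ be the matrix on its directed edges with entries $B_F(e,f)=g_e$ if $e\to f$, and $0$ otherwise. For the subgraph induced on $S$ we write $B_S$. These matrices act on row vectors, and $\|\cdot\|$ is the operator norm on $\ell^p$ with counting measure. A nonnegative matrix with row sums at most $r_1$ and column sums at most $r_2$ has norm at most $r_1^{1/p}r_2^{1-1/p}$. In particular, $\|B_F\|\le C_0$.

\subsection{Covering by oriented subgraphs}

Let $S$ be small and put $J=R^2$. Take $J$ copies of every edge inside $S$. Give each vertex $v$ a set of $c_v$ ports, each able to hold $J+1$ copies. Property (P1), applied to the subsets of $S$, is Hall's condition for placing every copy in a port of one of its endpoints.

Such a placement is a bipartite multigraph between edges and ports, with maximum degree at most $J+1$. By K\"onig's edge-coloring theorem it splits into $J+1$ matchings. In each matching, orient every matched edge away from the owner of its port.

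We obtain oriented subgraphs $F_0,\dots,F_J$ in which each vertex $v$ has out-degree at most $c_v$. Every edge is missing from exactly one of them. A path of $R$ steps uses at most $R+1$ edges, so it lies in at least $J-R$ of the subgraphs. Thus $B_S^R\le(J-R)^{-1}\sum_iB_{F_i}^R$ entrywise, and for large $N$,
\begin{equation}
\|B_S^R\|\le2\max_i\|B_{F_i}^R\|.
\label{cover}
\end{equation}

\subsection{Ascents and descents}

Fix $F=F_i$. A directed edge \emph{ascends} if it agrees with the orientation, and \emph{descends} otherwise. At most $c_v$ ascending edges leave $v$, and their reverses are the only descending edges that enter $v$. If $v$ is not a hub, then $c_v=1$. A path through such a vertex cannot follow a descending edge by an ascending one, since it would backtrack.

We can therefore write $B_F=B_\uparrow+B_\wedge+B_\downarrow+B_h$, sorting the steps $e\to f$ as follows.
\begin{itemize}
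\item $B_\uparrow$: both edges ascend, and the vertex is not a hub.
\item $B_\downarrow$: both edges descend, and the vertex is not a hub.
\item $B_\wedge$: $e$ ascends and $f$ descends, at any vertex.
\item $B_h$: the vertex is a hub, and $e$ descends or $f$ ascends.
\end{itemize}

At a hub, $c_v\le2q_v/Q$. The part of $B_h$ with $f$ ascending has row sums at most $2C_0/Q$. The remaining part has $e$ descending, and has column sums at most $2C_0/Q$. Since $p\le2$,
\[
\|B_h\|\le2C_0(2/Q)^{1-1/p}.
\]

Each column of $B_\downarrow^j$ receives at most one path. Its norm is therefore the largest $\ell^p$ norm of a row, which is at most $\max_eW_j(e)^{1/p}$. Each row of $B_\uparrow^j$ contains at most one path. Its norm is therefore the largest $\ell^{p'}$ norm of a column, where $p'=p/(p-1)\ge p$. Reversing the paths and using Eq.~(\ref{rev}), we bound it by $2\max_eW_j(e)^{1/p}$.

Once a path descends, it keeps descending unless it uses $B_h$. Hence
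\[
(B_\uparrow+B_\wedge+B_\downarrow)^R=B_\uparrow^R+B_\downarrow^R+\sum_{i+j=R-1}B_\uparrow^iB_\wedge B_\downarrow^j .
\]
Property (P2), and a telescoping sum for the terms containing $B_h$, now give
\[
\|B_F^R\|\le C'R(\ln N)^2e^{-cR/2}+RC_0^{R-1}\|B_h\|.
\]
Both terms tend to $0$, because $R\gg\ln\ln N$ and $\ln Q=R^2$. By Eq.~(\ref{cover}), $\|B_S^R\|\le1/2$ for large $N$. Consequently,
\begin{equation}
\sum_{n\ge0}\|B_S^n\|\le\Sigma:=2RC_0^R=N^{o(1)}.
\label{Sig}
\end{equation}

\subsection{The killed walk}

Let $G^S=\int_0^\infty e^{\lambda t}h_t^S\,dt$. Lift a trajectory that stays in $S$ to the covering tree. The geodesic between its endpoints also projects into $S$. Thus Eq.~(\ref{green}) gives
\[
G^S(x,y)\le\frac{2C_0}{q_x}\Big[\delta_{xy}+\frac{C_0}{q_y}\sum_{f:f^+=y}u(f)\Big],\qquad u=\sum_{n\ge0}\mathbf 1_xB_S^n,
\]
where $\mathbf 1_x$ is the indicator of the edges of $S$ that leave $x$. By Eq.~(\ref{Sig}), $\sum_fu(f)^p\le q_x\Sigma^p$. Jensen's inequality at each $y$, together with $\nu_y\le q_y$, yields
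\[
\|G^S(x,\cdot)\|_p\le4C_0^2\,\Sigma\,q_x^{1/p-1}.
\]

The semigroup property gives $\sum_zG^S(x,z)\nu_ze^{\lambda t}h_t^S(z,y)\le G^S(x,y)$. Keeping only $z=x$ and using $G^S(x,x)\ge1/q_x$, we find $e^{\lambda t}h_t^S(x,y)\le q_xG^S(x,y)$. Hence
\[
\int_0^\infty e^{p\lambda t}\|h_t^S(x,\cdot)\|_p^p\,dt\le q_x^{p-1}\|G^S(x,\cdot)\|_p^p\le(4C_0^2\Sigma)^p .
\]
The degree of the starting vertex has cancelled. The norm under the integral does not increase with $t$. Restricting the integral to $[t-1,t]$ therefore proves Eq.~(\ref{killed}). \hfill$\Box$

\section{Mixing time of a finite network}
\label{mix}

Now let $1<p\le\infty$. We need the standard expansion property, proved under our assumptions in Appendix~\ref{count}.
\begin{itemize}
\item[(P3)] There is $\alpha>0$ such that w.h.p. every set $S$ with $\mathrm{vol}(S)\le M/2$ has at least $\alpha\,\mathrm{vol}(S)$ boundary edges.
\end{itemize}

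\subsection{Upper bound}

Fix $\lambda\in[0,\theta_p)$ and $\zeta\in(0,1)$. Let $1\le t=O(\ln N)$ and $a=N^{-1+\zeta}$. Given $x$, let $S$ consist of $x$ and of all $y$ with $h_s(x,y)>a$ for some $s\le t$.

The walker leaves $y$ at rate at most $q_y$. So for each such $y$ it spends an expected time at least $a/(2q_y)$ there before time $t+1$. It follows that $\sum_{y\in S\setminus\{x\}}q_y^{-1}\le2(t+1)/a$. H\"older's inequality gives
\[
\mathrm{vol}(S)\le q_x+\Big[\frac{2(t+1)}a\Big]^{\frac\kappa{2+\kappa}}\Big[\sum_yq_y^{1+\kappa}\Big]^{\frac2{2+\kappa}}.
\]
By (A2), $S$ is small for some $\eta>0$ depending only on $\zeta$ and $\kappa$.

Outside $S$ we have $h_s(x,\cdot)\le a$ for all $s\le t$. The maximum principle for the heat equation then gives $h_t(x,\cdot)\le h_t^S(x,\cdot)+a$. Apply the Proposition with the exponent $\min(p,2)$. For $p>2$ this suffices, because $\theta_p=\theta_2$ and $\|\cdot\|_p\le\|\cdot\|_2$. We obtain, w.h.p.,
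\begin{equation}
\max_x\|h_t(x,\cdot)\|_p\le N^{o(1)}e^{-\lambda t}+N^{-1+\zeta}\mathcal N^{1/p}.
\label{up}
\end{equation}
Since $\lambda<\theta_p$ and $\zeta>0$ are arbitrary, $\mathcal N^{1-1/p}\max_x\|h_t(x,\cdot)\|_p\le N^{o(1)}$ w.h.p. at $t=t_p^*$.

By (P3) and Cheeger's inequality, the spectral gap is at least $\alpha^2/2$ for $\nu=q$. It is no smaller for $\nu=1$, by comparison of Rayleigh quotients. For $p<\infty$, interpolate between $L^2$ and either $L^1$ or $L^\infty$. The Riesz--Thorin theorem gives a constant $c>0$ with
\[
d_p(x,t+s)\le2e^{-cs}\,\mathcal N^{1-1/p}\|h_t(x,\cdot)\|_p .
\]
With $t=t_p^*$ and $s=\delta t_p^*$, the right side tends to $0$ uniformly in $x$. For $p=\infty$, use $t_\infty^*=2t_2^*$ and the Cauchy--Schwarz bound $d_\infty(x,2t)\le\max_yd_2(y,t)^2$.

\subsection{Lower bound}

Fix $\theta>\theta_p$. We first find $c>0$ and, w.h.p., a set $\mathcal G$ of at least $cN$ vertices such that
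\begin{equation}
\|h_t(y,\cdot)\|_p\ge ce^{-\theta t}\qquad\text{for all }y\in\mathcal G,\ t\ge0.
\label{low}
\end{equation}

Suppose $\theta_p=\lambda_c$. A large enough ball in the $q_m$-regular tree has lowest Dirichlet eigenvalue below $\theta$. By local convergence, the centers $y$ of such balls form a positive fraction of the vertices. For them $h_t(y,y)\ge ce^{-\theta t}$, which gives Eq.~(\ref{low}).

Suppose $\theta_p<\lambda_c$, so that $p<\infty$. On the random Bethe lattice put $Z(T)=\langle\sum_yh_T(o,y)^p\rangle$. There is $T>0$ with $Z(T)>4z$, where $z=e^{-p\theta T}$. Otherwise Minkowski's inequality would make the average in Eq.~(\ref{theta}) finite for all $\lambda<\min(\theta,\lambda_c)$, contrary to the definition of $\theta_p$.

On the network, let $K(x,y)=h_T(x,y)^p$. This matrix is symmetric, with row sums at most $1$. Killing the walk outside a large ball and using local convergence, we find $\sum_{x,y}K(x,y)\ge4zN$ w.h.p.

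Repeatedly delete any vertex whose row sum within the remaining set is below $z$. Each deletion lowers the total by less than $2z$. A set $\mathcal G$ of at least $2zN$ vertices therefore survives, and all row sums within it are at least $z$. Since $p\ge1$ and $\nu\ge1$, the semigroup property gives $h_{nT}(x,y)^p\ge K^n(x,y)$. So $\|h_{nT}(y,\cdot)\|_p^p\ge z^n$ for $y\in\mathcal G$. Monotonicity in $t$ gives Eq.~(\ref{low}).

It remains to pass from $\mathcal G$ to most vertices. By (P3), the volumes of successive neighborhoods of $\mathcal G$ grow geometrically until they exceed $M/2$. After that the volumes of their complements shrink geometrically. So all but $\delta N/2$ vertices lie within a fixed distance $r$ of $\mathcal G$. By local convergence, all but $\delta N/2$ vertices see only degrees below some constant within distance $r$.

A vertex $x$ with both properties has $P_1(x,y)\ge c'$ for some $y\in\mathcal G$, where $c'>0$ is a constant. Hence $h_{t+1}(x,\cdot)\ge c'h_t(y,\cdot)$, and for $t\ge1$,
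\[
d_p(x,t)\ge\mathcal N^{1-1/p}\|h_t(x,\cdot)\|_p-1\ge cc'N^{1-1/p}e^{-\theta t}-1 .
\]
Take $\delta<1$ and $\theta<\theta_p/(1-\delta)$. Then the right side diverges at $t=(1-\delta)t_p^*$. This completes the proof of Theorem 1. \hfill$\Box$

\section{Summary, discussion, and conclusions}
\label{concl}

Under (A1) and (A2), the $L^p$ mixing time for $p>1$ is found in three steps.
\begin{itemize}
\item[(i)] Solve the recursion (\ref{rec}) on a random branch and compute $\Lambda(p,\lambda)$. For $\nu=1$, this can be done by iterating Eq.~(\ref{bes}).
\item[(ii)] If $\Lambda(p,\lambda_c)\le0$ or $p=\infty$, set $\theta_p=\lambda_c$. Otherwise solve $\Lambda(p,\theta_p)=0$.
\item[(iii)] The cutoff occurs at $(1-1/p)\ln N/\theta_p$, from the worst vertex and from a typical one.
\end{itemize}
If $\sum_xq_x^2=O(N)$, the network is simple with probability bounded away from zero \cite{janson}. Theorem 1 then also holds for the uniform simple graph with the given degrees.

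Reference~\cite{sdm} asked whether scale-free architectures are important for random walks. For the leading term of the $L^p$ mixing time, the answer is no when $p\ge p_c$. The value of $p_c$ itself does depend on the architecture. Fix $p\in(1,2)$ and $q_m\ge3$, and let $\Pi(q)\propto q^{-\gamma}$. By Theorem 2, all networks with $\gamma$ close enough to $2$ mix at the same time $(1-1/p)\ln N/\lambda_c$, while those with large $\gamma$ need strictly longer. In this sense the heaviest tails are where the minimum degree matters most.

The theorems do not cover $p=1$, $q_m\le2$, or walks in discrete time. They give neither the width of the cutoff window nor the decay rate after the cutoff. We also have no closed formula for $p_c$ on an irregular network.

\appendix

\section{Two counting estimates}
\label{count}

\emph{Property (P1).} Let $S$ be small, with volume $V$, and put $s=\sum_{v\in S}c_v$. Then $|S|\le s\le V\le Qs$. At most $(eN/s)^s$ sets have a given value of $s$.

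Let $j$ be the least integer greater than $(1+R^{-2})s$. We may assume $j\le V/2$. If $S$ spans $j$ edges, choose one half-edge from each and reveal their partners in turn. Each partner lies in $S$ with conditional probability at most $V/(M-2j)\le V/N$. So $S$ spans $j$ edges with probability at most
\[
\binom Vj\Big(\frac VN\Big)^j\le\Big(\frac{eQ^2s}N\Big)^{(1+R^{-2})s}.
\]
Since $s\le N^{1-\eta}$, the union bound is at most $\sum_{s\ge1}(e^3Q^4N^{-\eta/R^2})^s$. This tends to $0$, because $Q^4N^{-\eta/R^2}\le e^{4R^2-\eta R^3}$.

\emph{Property (P3).} Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. For $1\le V\le M/2$ put $\mathcal H=MH(V/M)$. All degrees are at least $3$, so $\sum_Sy^{\mathrm{vol}(S)}\le(1+y^3)^{M/3}$ for $0<y\le1$. Taking $y^3=V/(M-V)$ shows that at most $e^{\mathcal H/3}$ sets have volume $V$.

If such a set has fewer than $\alpha V$ boundary edges, then some $l\ge(1-\alpha)V$ of its half-edges are paired among themselves. For $\alpha\le1/2$, there are at most $e^{VH(\alpha)}$ choices of these half-edges. Each choice has probability
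\[
\binom{M/2}{l/2}\Big/\binom Ml\le\binom Ml^{-1/2}\le(8V)^{1/4}e^{-(1-\alpha)\mathcal H/2}.
\]
Here we used $\binom Ml\ge(8l)^{-1/2}e^{MH(l/M)}$ and the concavity of $H$. Now $\mathcal H\ge V\ln(M/V)\ge V\ln2$. For small enough $\alpha$, the union bound is therefore at most $\sum_{V\le M/2}(8V)^{1/4}(V/M)^{V/12}$. This tends to $0$ by dominated convergence.

\section{Sums over paths that avoid hubs}
\label{paths}

We prove (P2). Recall that $\lambda<\theta_p$, so $\lambda<\lambda_c$ and $\Lambda(p,\lambda)<0$.

\subsection{Local weights}

Fix $n$. On a branch, say that the edge $e_i$ of a path from $e_0$ has level $i$. Assign the value $k^{-1/2}$ to the edges of level $n$, and compute values $\hat g$ on the earlier levels from Eq.~(\ref{rec}). These depend only on the first $n$ generations and obey Eq.~(\ref{gb}). The recursion is monotone, so $g\le\hat g$. Let $\hat w$ be the corresponding weight of a path of $n$ steps.

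We claim that $\hat w\le Cw$, with $C$ independent of $n$ and of the branch. Both $\sigma$ and $\hat\sigma=k^{-1/2}-\hat g$ satisfy
\[
\sigma_e=\Phi\Big(\beta_e+\sum_{f:e\to f}\sigma_f\Big),\qquad\Phi(x)=\frac x{k+x\sqrt k}.
\]
The argument of $\Phi$ is at least $\lambda_c-\lambda$. In that range,
\[
x\Phi'(x)/\Phi(x)\le\rho:=\sqrt k/(\sqrt k+\lambda_c-\lambda)<1 .
\]
Let $D_d$ be the supremum of $\ln(\sigma/\hat\sigma)$ on level $n-d$. Then $D_1\le-\ln\Phi(\lambda_c-\lambda)$ and $D_{d+1}\le\rho D_d$. By Eq.~(\ref{rec}), $\hat g/g\le e^{D_d}$ on level $n-d-1$. By Eq.~(\ref{gb}), $\hat g/g\le C_0$ on level $n-1$. Thus $\hat w/w\le C_0e^{D_1/(1-\rho)}$, as claimed.

Since $a_n\to0$, we can now fix $n\ge2$ with $\langle\sum_{|\Gamma|=n}\hat w(\Gamma)^p\rangle\le1/5$.

\subsection{A branching estimate}

Define a random branch $T^{(N)}$ as follows. Each vertex independently takes the degree of the owner of a uniform half-edge of the network. A hub is only marked as a hub and has no children. On edges entering hubs we put $\hat g=k^{-1/2}$.

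The first $n$ generations converge in total variation to those of the branch with offspring distribution $\Pi_1$. The variable $Y=\sum_{|\Gamma|=n}2\hat w(\Gamma)^p$ is at most $2C_0^n$. Hence $\langle Y\rangle\le1/2$ on $T^{(N)}$ for large $N$. Also $2\hat w^p\le2k^{-n/2}\le1$.

Define functions of a branch by
\[
X_0=1,\qquad X_{i+1}=1+\sum_{|\Gamma|=n}2\hat w(\Gamma)^p\,X_i(T_{e_n}).
\]
Choose $s_0>0$ so that $e^x\le1+4x/3$ for $0\le x\le6C_0^ns_0$. Suppose that $\langle e^{sX_i}\rangle\le e^{3s}$ for $0\le s\le s_0$. Given the first $n$ generations, the branches $T_{e_n}$ are independent. So for the same range of $s$,
\[
\langle e^{sX_{i+1}}\rangle\le e^s\langle e^{3sY}\rangle\le e^s(1+2s)\le e^{3s}.
\]
By induction the bound holds for all $i$. Put $I=\lceil R/n\rceil$. For a suitable constant $C_1$, the event $X_I>C_1\ln N$ has probability at most $N^{-3}$.

\subsection{Transfer to the network}

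A directed edge $e$ is specified by its initial half-edge. Reveal the partner of that half-edge, and continue breadth first for $In\le2R$ generations, stopping at hubs. Call $e$ \emph{good} if this exploration never returns to a vertex that is not a hub. The vertex $e^-$ counts as already visited.

At most $Q^{2R}=N^{o(1)}$ pairs are revealed. At each step, consider the probability of reaching a new vertex of a prescribed degree, or of reaching a hub. It exceeds the corresponding probability in $T^{(N)}$ by a factor of at most $M/(M-2Q^{2R})$. For large $N$, each good outcome is therefore at most twice as likely as in $T^{(N)}$. A union bound over the $M$ half-edges shows that w.h.p. every good edge has $X_I\le C_1\ln N$.

Cut a path into blocks of $n$ steps and use $g\le\hat g$ in each block. For a good edge this gives $2^iW_{in}(e)\le X_I$ for $i\le I$. Since $W_{j+1}(e)\le C_0W_j(e)$, we obtain
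\begin{equation}
W_j(e)\le C_0^n\,2^{-\lfloor j/n\rfloor}\,C_1\ln N\qquad(e\text{ good},\ j\le R).
\label{good}
\end{equation}

Now let $e$ be any edge. We may assume that $e^+$ is not a hub, since otherwise $W_j(e)=0$ for $j\ge1$. Delete the hubs, and let $\mathcal B$ be the subgraph induced on the ball of radius $3R$ around $e^+$.

As in Ref.~\cite{blp}, we use the fact that $\mathcal B$ has at most one cycle. If it had more, two edges would lie outside a breadth-first spanning tree. Joining their endpoints to the center would give $s\le12R+1$ vertices that span at least $s+1$ edges. This contradicts (P1) for large $N$.

Consider an edge $e_i$, $1\le i\le R$, of a path counted in $W_j(e)$. It is good if it enters a hub. It is also good if it is a bridge of $\mathcal B$ that points into a tree. Otherwise it lies on the cycle of $\mathcal B$ or points toward it. So for each length there are at most two sequences $e_1,e_2,\dots$ with no good edge. Splitting each path at its first good edge after $e_0$ gives
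\[
W_j(e)\le2k^{-j/2}+2C_0\sum_{i=1}^jk^{-(i-1)/2}\max_{f\text{ good}}W_{j-i}(f).
\]
Together with Eq.~(\ref{good}), this proves (P2).

\section{Slope of $\Lambda$ at the spectral edge}
\label{lip}

Let $\Pi(q_m)<1$, $1\le p\le2$, and $\lambda<\lambda_c$. In this Appendix $G=G^{e_0}$ is the Green function of the random branch. The semigroup property gives
\[
\partial_\lambda G(x,z)=\sum_yG(x,y)\nu_yG(y,z).
\]
Since $\nu_y\le2(q_y-1)$, Eq.~(\ref{sum2}) implies
\[
\langle\partial_\lambda g\rangle\le C_2:=2\sum_{n\ge1}a_n(2,\lambda_c)<\infty .
\]
This is the step that fails on the regular lattice.

Differentiate $w(\Gamma)=G(v_1,v_n)$, and group the vertices $y$ by their nearest vertex $v_i$ on the path. This gives
\[
\partial_\lambda\ln w(\Gamma)=\sum_{i=1}^nG(v_i,v_i)\Big(\nu_{v_i}+\sum_f\partial_\lambda g_f\Big),
\]
where $f$ runs over the edges from $v_i$ to children not among $v_1,\dots,v_n$.

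For such an edge $f$, write
\[
w(\Gamma)=\frac{G(v_1,v_i)}{G(v_i,v_i)}\;G(v_i,v_i)\;\frac{G(v_n,v_i)}{G(v_i,v_i)} .
\]
The two ratios are exponential moments of the time needed to hit $v_i$, so they do not depend on $T_f$. The middle factor lies in $[1/q_{v_i},2C_0/q_{v_i}]$. Replacing $T_f$ by an independent copy therefore changes $w(\Gamma)$ by a factor of at most $2C_0$. There are at most $q_{v_i}$ edges $f$ at $v_i$, and hence
\[
\Big\langle\sum_{|\Gamma|=n}\partial_\lambda w(\Gamma)^p\Big\rangle\le Cn\,a_n,\qquad C=4C_0(1+4C_0^2C_2).
\]
Integration in $\lambda$ gives $a_n(p,\lambda_c)\le e^{Cn(\lambda_c-\lambda)}a_n(p,\lambda)$. Therefore $\Lambda(p,\lambda_c)-\Lambda(p,\lambda)\le C(\lambda_c-\lambda)$.

\end{document}
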